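# Conditional coverage of CART quantile forests for Markov longitudinal data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential and longitudinal conformal methods build prediction intervals by fitting a quantile random forest to lagged residuals. Their guarantees assume properties of the fitted forest that have not been established for its actual splitting rule. We prove coverage for bagged forests with unmodified CART splits, grown on overlapping lag windows. The residual series are assumed independent, bounded and Markov of fixed order, with Hölder transition densities bounded above and below. If every feature is offered at every node, and the node sizes lie between $\log^4 n$ and an explicit power of the sample size $n$, then most leaves shrink in every direction. This needs neither stationarity nor any signal in the conditional mean. When the series share a transition law, and training stops one window before the prediction, coverage conditional on the whole residual history converges in mean to the nominal level. We also show that feature subsampling can destroy the guarantee. For one Lipschitz model with two features and one choice of node sizes, offering both features gives correct conditional coverage, while offering one at random does not.

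## 1 Introduction

Prediction intervals for longitudinal data should be reliable in two senses. They should cover the right share of the groups at each time, and they should cover each group at the right rate given its history. Exchangeability between groups can deliver the first property. The second requires learning how the uncertainty depends on the past.

Sequential Predictive Conformal Inference (SPCI; Xu and Xie, 2023) learns this dependence by fitting a quantile random forest to lagged residuals. Longitudinal Predictive Conformal Inference (LPCI; Batra et al., 2023) pools the residuals of many groups in one forest. Both analyses follow Meinshausen (2006) in making assumptions about the fitted trees. It remains to decide whether trees grown by the usual CART rule give conditional coverage.

There is reason for doubt. CART splits where the mean of the response changes, and a good point predictor leaves little mean in its residuals. What remains is dependence in their spread and shape, which the criterion does not measure. On pure noise, CART prefers to cut thin slices from the edge of a cell. Lagged data add a further obstacle: each residual is the response of one row and a feature of several others. Changing one value affects the competing splits in every direction.

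Our first result is that the leaves shrink nevertheless. It holds for independent bounded Markov series with positive Hölder transition densities, which may change across groups and times. All features must be offered at each node, and the node sizes are restricted (Theorem 2.3). Under a common transition law and a short training delay, we deduce longitudinal and cross-sectional coverage (Theorems 2.5 and 2.6). The sample may grow through the number of groups, the length of the series, or both.

Our second result concerns feature subsampling. Existing analyses use it to ensure that each direction is split. With CART thresholds it can have the opposite effect. We give a two-feature model and a tuning that satisfy all the other hypotheses above, for which offering one random feature causes persistent undercoverage (Theorem 3.1).

### 1.1 Related work

Stankevičiūtė et al. (2021) and Lin et al. (2022) obtain cross-sectional guarantees from exchangeable series. Lin et al. also control long-run error frequencies, at the price of occasional infinite intervals. Tu and Giesecke (2026) study non-exchangeable panels. Our subject is coverage conditional on the history.

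Much forest theory changes the algorithm. Meinshausen (2006) requires balanced splits and a positive chance of splitting each coordinate. Davis and Nielsen (2020) and Shiraishi et al. (2024) use conditions of this kind for time series. Bladt and Lemvig (2026) assume honesty, meaning that separate data choose the splits and fill the leaves.

Work on the CART rule itself (Breiman et al., 1984; Breiman, 2001) has used independent rows and structural assumptions. These include additivity (Scornet et al., 2015; Klusowski and Tian, 2024) and sufficient impurity decrease (Chi et al., 2022; Xu et al., 2026). The closest result for quantile forests is that of Elie-Dit-Cosaque and Maume-Deschamps (2022). They verify their condition on the leaves when the noise is independent of the features and a single split can detect variation in the mean on every box. This excludes a pure volatility effect.

The preference for edge cuts was proved by Breiman et al. (1984) and studied further by Ishwaran (2015) and Cattaneo et al. (2022). Biau et al. (2008) used infinitely many stripes to obstruct greedy trees. Our counterexample adapts that idea to a model on which bagging is consistent. Lemma A.2 is inspired by the slow points of Brownian motion (Kahane, 1974). Lemma A.3 starts from the splitting construction of Athreya and Ney (1978) and Nummelin (1978).

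## 2 Methodology

Let $Z_t^{(g)}$, $t\ge1-d$, be the residuals of a given point predictor in group $g$, rescaled to $[0,1]$. The window length $d$ is fixed. The *row* with index $(g,t)$, $t\geq1$, is
$$X_t^{(g)}=(Z_{t-1}^{(g)},\dots,Z_{t-d}^{(g)}),\qquad Y_t^{(g)}=Z_t^{(g)}.$$
An interval for the residual translates into a finite interval for the outcome, with the same coverage.

**Assumption 2.1.** The groups are independent. Given its past, $Z_t^{(g)}$ has a density $p_t^{(g)}(y\mid x)$ on $[0,1]$ that depends only on the preceding $d$ values, or on all preceding values if there are fewer. For fixed $\Lambda>1$ and $\beta\in(0,1]$, these densities lie in $[\Lambda^{-1},\Lambda]$ and are $\beta$-Hölder in $(x,y)$ with constant $\Lambda$.

We say that the *transition law is common* if $p_t^{(g)}$ is the same for all $g$ and all $t\ge1$. Its distribution function is then written $F(y\mid x)$. Let $\mathcal F_{t-1}$ be generated by all residuals before time $t$ and all randomization used by the algorithm.

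**Definition 2.2 (Conditional coverage error).** For an interval $\widehat C_t^{(g)}$ with nominal level $1-\alpha$, put
$$\operatorname{err}_t^{(g)}=\left|\Pr\big(Y_t^{(g)}\in\widehat C_t^{(g)}\mid\mathcal F_{t-1}\big)-(1-\alpha)\right|.$$

### 2.1 Forest algorithm

Each tree uses $n$ rows whose indices are chosen independently of the data. They are either distinct, or drawn uniformly with replacement from a fixed set of at least $n$ indices. This includes the bootstrap, subsampling, sliding windows and unbalanced panels. All counts and averages include multiplicities.

For a box $A$, let $N(A)$ be the number of rows with features in $A$, and let $\bar Y_A$ be their mean response. An axis-parallel split of $A$ into $B$ and $B'$ has *gain*
$$\Delta=\frac{N(B)N(B')}{N(A)}(\bar Y_B-\bar Y_{B'})^2 .$$
It is *admissible* if both children contain at least $k$ rows.

**Algorithm 1 (Pooled CART quantile forest).**

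1. Start each tree at $[0,1]^d$. At each node, offer a uniformly random set of $q$ coordinates.
2. Stop if the node has fewer than $s$ rows or no admissible split on these coordinates. Otherwise make the admissible split of largest gain, midway between adjacent feature values. Break ties by smallest coordinate, then smallest threshold.
3. Let $\widehat F(\cdot\mid x)$ be the average over the trees of the empirical response distribution in the leaf containing $x$. Put $\widehat Q_p(x)=\min\{y\in[0,1]:\widehat F(y\mid x)\ge p\}$.
4. Return $[\widehat Q_\tau(x),\widehat Q_{1-\alpha+\tau}(x)]$, where $\tau\in[0,\alpha]$ is any measurable function of the forest and $x$.

The number of trees is arbitrary. Step 4 permits the width-minimizing choice of SPCI and LPCI. We use plain lags, whereas LPCI also smooths the lags and includes a group identifier.

### 2.2 Theory

Put $\gamma=2\beta/(1+2\beta)$. Our tuning condition is
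$$q=d,\qquad \log^4 n\le k\le s\le n^\kappa\quad\text{for a fixed }\kappa<\gamma^{d-1}. \tag{T}$$
The constants $c,C>0$ depend only on $d,\Lambda,\beta,\kappa$. Proofs are in Appendix A.

**Theorem 2.3 (The leaves shrink).** Suppose Assumption 2.1 and (T) hold. Let $A_n(x)$ be the leaf of one tree that contains $x$, and put $\varepsilon_n=C\exp\{-(\log n)^c\}$. Then
$$\mathbb E\,\operatorname{vol}\{x:\operatorname{diam}A_n(x)>\varepsilon_n\}\le\varepsilon_n .$$

The proof has three parts. First, very thin slices remove little volume, so the path to a typical point visits many scales. Second, many splits on that path have small gain, because noise cannot make every slice in a long chain significant. Third, each such split has a chance of losing to a central split in any direction that is still long.

Dependence is the main obstacle in the third part. Inside a fixed thin box, we can resample one feature of certain rows without changing any other row in the box. Doing so may change the tree above the box. We therefore prove a concentration bound for its subtree that is strong enough to hold for all possible boxes at once.

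**Proposition 2.4.** Suppose also that the transition law is common, and put $\delta_n=\sqrt{(\log n)/k}+\varepsilon_n^\beta$. Then
$$\mathbb E\int_{[0,1]^d}\sup_y|\widehat F(y\mid x)-F(y\mid x)|\,dx\le C\delta_n .$$

**Theorem 2.5 (Longitudinal coverage).** Suppose Assumption 2.1 holds with a common transition law. Let the forest at time $t$ use $n_t$ rows per tree, from times at most $t-d-1$, and satisfy (T). For every group, whether or not it is used in training,
$$\mathbb E\operatorname{err}_t^{(g)}\le C\delta_{n_t}.$$
If this holds for all large $t$ with $n_t$ at least a fixed positive power of $t$, then almost surely
$$\frac1T\sum_{t\le T}\operatorname{err}_t^{(g)}\to0,\qquad \frac1T\sum_{t\le T}\mathbf 1\{Y_t^{(g)}\in\widehat C_t^{(g)}\}\to1-\alpha .$$

**Theorem 2.6 (Cross-sectional coverage).** In the setting of Theorem 2.5, the marginal coverage of each group at time $t$ is within $C\delta_{n_t}$ of $1-\alpha$. For any $G$ groups,
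$$\mathbb E\left|\frac1G\sum_{g=1}^G\mathbf 1\{Y_t^{(g)}\in\widehat C_t^{(g)}\}-(1-\alpha)\right|\le C\delta_{n_t}+G^{-1/2}.$$

## 3 Results on tuning

We now show that the condition $q=d$ cannot be dropped from (T). We also show that the exponent $2/3$ cannot be increased when $d=2$ and $\beta=1$. Both failures occur already when training uses the time-one rows of independent groups.

**Theorem 3.1.** Let $d=2$ and $\alpha=0.1$. Consider either tuning:

- **(a)** $q=1$, $k=\lceil n^{0.55}\rceil$ and $s=\lfloor n^{0.6}\rfloor$;
- **(b)** $q=2$, $k=\lceil n^\kappa\rceil$ and $s=3k$, where $2/3<\kappa<1$.

For each, there is a model satisfying Assumption 2.1, with $\beta=1$ and a common transition law, and a constant $c>0$ with the following property. Train the forest on time-one rows, and let $x$ be independent and uniform on $[0,1]\times[0.9,1]$. With probability tending to one, the interval at $x$ has $F(\cdot\mid x)$-probability at most $0.9-c$.

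In case (a), changing $q$ from one to two gives (T), so Theorems 2.5 and 2.6 apply to the same model and node sizes.

The model in (a) has small ripples in its mean along the second coordinate. A tree offered both features continues until its cells shrink in both directions. Under feature subsampling, every split on the second coordinate is spent on the ripples. Meanwhile the forced splits on the first coordinate use up the sample.

## 4 Conclusion

For smooth bounded Markov residuals with a common transition law, a pooled CART forest tuned as in (T) has both forms of asymptotic coverage sought by LPCI. It needs no balance constraint, honest sample or thinning of the series. Feature subsampling can invalidate this conclusion.

The rate in Theorem 2.3 is slow, and we do not claim that it is optimal. Our results do not cover unbounded residuals, group identifiers, smoothed lags or refitting without delay. They also leave open whether feature subsampling is safe with very small leaves.

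## References

- Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* 245.
- Batra, D., Mercuri, S. and Khraishi, R. (2023). Conformal predictions for longitudinal data. arXiv:2310.02863.
- Biau, G., Devroye, L. and Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. *JMLR* 9.
- Bladt, M. and Lemvig, R. F. (2026). Consistency of honest decision trees and random forests. arXiv:2601.14991.
- Breiman, L. (2001). Random forests. *Machine Learning* 45.
- Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.
- Cattaneo, M. D., Klusowski, J. M. and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.
- Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* 50.
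- Davis, R. A. and Nielsen, M. S. (2020). Modeling of time series using random forests: theoretical developments. *Electron. J. Statist.* 14.
- Elie-Dit-Cosaque, K. and Maume-Deschamps, V. (2022). Random forest estimation of conditional distribution functions and conditional quantiles. *Electron. J. Statist.* 16.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- Ishwaran, H. (2015). The effect of splitting on random forests. *Machine Learning* 99.
- Kahane, J.-P. (1974). Sur l'irrégularité locale du mouvement brownien. *C. R. Acad. Sci. Paris* 278.
- Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *JASA* 119.
- Lin, Z., Trivedi, S. and Sun, J. (2022). Conformal prediction with temporal quantile adjustments. arXiv:2205.09940.
- Meinshausen, N. (2006). Quantile regression forests. *JMLR* 7.
- Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.
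- Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. *Ann. Statist.* 43.
- Shiraishi, H., Nakamura, T. and Shibuki, R. (2024). Time series quantile regression using random forests. *J. Time Ser. Anal.* 45.
- Stankevičiūtė, K., Alaa, A. M. and van der Schaar, M. (2021). Conformal time-series forecasting. *NeurIPS*.
- Tu, D. and Giesecke, K. (2026). Online conformal prediction for non-exchangeable panel data. arXiv:2605.17705.
- Xu, C. and Xie, Y. (2023). Sequential predictive conformal inference for time series. *ICML*.
- Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

## A Supplementary material

### A.1 Conventions and proofs

Throughout, Assumption 2.1 holds, $k\ge\log^4n$, and $n$ is sufficiently large. Put $L=\log n$ and $\ell=\lceil L^a\rceil$. The small constant $a\in(0,1/4)$ is fixed in Lemma A.6, and the constants in the lemmas do not depend on it. Note that $2^\ell=n^{o(1)}$ exceeds every fixed power of $L$.

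Write $|A|$ for the volume of a box, $A_i$ for its $i$th side, and $A_{-i}$ for the product of its other sides, called its cross-section. Intervals are half-open, and null sets are ignored.

We condition on the row multiplicities $\omega$. We may assume that $\max\omega\le L$, that $\sum\omega^2\le3n$, and that at least $n/4$ rows have $\omega=1$. For the bootstrap, these fail with probability $O(1/n)$, by a union bound and Chebyshev's inequality. A node with at least $2k+L$ rows has an admissible split in every direction. Under (T), leaves therefore have at most $3n^\kappa$ rows.

With probability $1-O(n^{-3})$, distinct rows differ by at least $n^{-5}$ in each feature. We round thresholds to the nearest multiple of $n^{-6}$ whenever the result stays strictly between the adjacent feature values. This does not change how rows are divided, and it changes leaf volumes by $O(n^{-5})$ in total. Thus we may assume that all nodes are *grid boxes*, of which there are at most $n^C$.

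Let $P$ be the average law of the sampled rows. Its density is $\beta$-Hölder and lies between $c$ and $C$, since each row density is an average of products of $d+1$ transition densities. Put $\mu(B)=\mathbb E_P[Y\mid X\in B]$. If $B$ and $B'$ have the same cross-section and their $i$th sides lie in an interval of length $h$, then
$$|\mu(B)-\mu(B')|\le Ch^\beta. \tag{1}$$
We will also use the following expression for the gain of a split of $A$ with child $B$:
$$\Delta=\frac{N(A)}{N(A\setminus B)}\,N(B)(\bar Y_B-\bar Y_A)^2. \tag{2}$$

For a function $h$ of a row, let $S(h)=\sum h(X,Y)-nPh$. Define
$$\nu(B)=|S(\mathbf 1_B)|+|S(y\mathbf 1_B)|,\qquad \lambda(B)=\nu(B)/\sqrt{n|B|}.$$
We call $\lambda(B)$ the *level* of $B$. Norms below are with respect to Lebesgue measure.

**Lemma A.1 (Concentration).** For bounded $h$ and $u\ge1$,
$$\Pr\left\{|S(h)|>C\big(\sqrt{nu}\,\|h\|_2+uL\|h\|_\infty\big)\right\}\le e^{-u}.$$
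There is an event $\mathcal E$ of probability $1-O(1/n)$ on which, for all boxes $B$ and all $y$,
$$\nu(B)+|S(\mathbf 1_{B\times[0,y]})|\le C\big(\sqrt{n|B|L}+L^2\big). \tag{3}$$

*Proof.* Divide the rows by $t$ modulo $d+1$. Within one class and one group, the rows $\xi_1,\xi_2,\dots$ form a Markov chain with initial and transition densities between $c$ and $C$. One transition bounds the conditional expectation of $h$ by $C\|h\|_1$. Each further transition contracts its oscillation by $1-c$. The Doob martingale increments of $\sum_m\omega_mh(\xi_m)$ therefore satisfy
$$|D_m|\le\omega_m|h(\xi_m)|+C\|h\|_1\sum_{m'\ge m}\omega_{m'}(1-c)^{m'-m}.$$
Concatenate the groups. The increments are at most $R=CL\|h\|_\infty$. By Young's convolution inequality, their conditional variances sum to at most $V=Cn\|h\|_2^2$. Freedman's (1975) inequality bounds the two-sided tail at $z$ by $2\exp\{-z^2/(2V+2Rz/3)\}$. Summing over the classes proves the first claim.

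For the second, take a union bound over grid boxes in $[0,1]^{d+1}$, and bracket any other box between two of them. Integration over $y$ gives the bound for $S(y\mathbf 1_B)$. ∎

Call $B$ *large* if $n|B|\ge cL^4$. On $\mathcal E$, every box with at least $k$ rows is large, and large boxes satisfy
$$N(B)=(1+o(1))nP(B),\qquad \lambda(B)\le C\sqrt L,\qquad |\bar Y_B-\mu(B)|\le \frac{C\lambda(B)}{\sqrt{n|B|}}. \tag{4}$$

A *stretch* is a box $I_0\times R_0$ with a distinguished side $I_0$. A *cover* of it is a finite family of large boxes $I\times R$ with two properties:

- the intervals $I$ are disjoint, meet $I_0$, cover $I_0$, and have length at most $4|I_0|$;
- $R\subset R_0$ and $|R|\ge4^{-d}|R_0|$.

**Lemma A.2 (Noise cannot fill a cover).** Each statement holds on $\mathcal E$, outside an event of probability $e^{-u}$.

**(i)** Fix large boxes $H_1,\dots,H_M$, put $v_m=n|H_m|$, and let $1\le u\le ML$. For all disjoint boxes $B_m\subset H_m$,
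$$\sum_m\nu(B_m)/\sqrt{v_m}\le C\sqrt{M(M+u)}.$$
Disjointness is not needed if $v_{m'}\le C2^{m-m'}v_m$ for all $m'>m$.

**(ii)** Fix $M$ stretches and let $1\le u\le M\sqrt L$. Whenever all the stretches have covers, and the boxes in these covers are distinct and disjoint, some box has level at most $C\sqrt{1+u/M}$.

*Proof.* (i) Divide each side of $H_m$ into $2^p$ equal parts. Let $B_m^p$ be the largest box of this grid inside $B_m$, possibly empty, and put $B_m^{-1}=\emptyset$. Then $|B_m\setminus B_m^p|\le2d2^{-p}|H_m|$. Stop at $p_m$ with $2^{p_m}\asymp\sqrt{v_m}$. The remainder is a union of at most $2d$ boxes, and by (3) it contributes at most $C\sqrt{v_m}$ to $\nu(B_m)$.

For $\varphi(y)\in\{1,y\}$, consider the functions
$$h_p=\varphi(y)\sum_{m:p_m\ge p}\pm\, v_m^{-1/2}\,\mathbf 1_{B_m^p\setminus B_m^{p-1}} .$$
There are at most $e^{CM(p+1)}$ of them. They satisfy
$$n\|h_p\|_2^2\le CM2^{-p},\qquad \|h_p\|_\infty\le C\min(2^{-p},L^{-2})\le C2^{-p/4}L^{-3/2}.$$
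For disjoint boxes these bounds are immediate. In the other case, the $(m,m')$ term of $n\|h_p\|_2^2$ is at most $C2^{-p}2^{-|m-m'|/2}$, and the sum defining $h_p$ is bounded by a geometric series.

Apply Lemma A.1 with parameter $C(p+1)(M+u)$, and take a union bound over the functions and over $p$. Since $u\le ML$, the resulting deviations sum to at most $C\sqrt{M(M+u)}$. Choosing the signs of $S(\varphi\mathbf 1_{B_m})$ proves (i).

(ii) Subdivide the distinguished side of each stretch dyadically. Each box $I\times R$ marks the subintervals that meet $I$ and have length in $(|I|/8,|I|/4]$. It marks at most nine. The maximal marked intervals partition the distinguished sides into $K\ge M$ pieces in total. We can therefore select $\lceil K/9\rceil$ pieces marked by distinct boxes. A box marking $D$ lies in $17D\times R_0$ and has comparable volume, where $17D$ is the concentric dilation.

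There are at most $4^K$ such partitions, because they are coded by binary forests with fewer than $2K$ vertices. There are at most $2^K$ selections. Apply (i) with parameter $u+4K$ to each choice, and sum the failure probabilities over $K$. The smallest selected level is at most the average, which gives (ii). ∎

**Lemma A.3 (Hidden rows).** Fix a box $A$ and coordinates $i,j$, possibly equal, with $|A_i|\le1/8$. Fix a finite family $\mathcal J$ of disjoint subintervals of $A_j$. If $j\ne i$, suppose they are disjoint from $A_i$. On an extended probability space there are a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable set of *hidden* rows in $A$, each of multiplicity one, such that:

**(i)** $\mathcal G$ determines which rows lie in $A$ and all their entries, except the $j$th features of the hidden rows. Given $\mathcal G$, these are independent and uniform on known members of $\mathcal J$.

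**(ii)** Let $B\subset A$ be a fixed large box with $B_j\in\mathcal J$ and $|B_l\setminus A_i|\ge|B_l|/2$ for all $l\ne i$. With probability at least $1-2e^{-cL^4}$,
$$\sum_{\text{hidden rows in }B}(Y-\theta)^2\ge c\,n|B|\quad\text{for all real }\theta .$$

*Proof.* Generate each residual using an independent coin with heads probability $1/(2\Lambda)$. On heads, use an independent uniform value. On tails, use further independent randomness to sample from the remaining part of the transition density.

Among the rows of multiplicity one, keep the most populous class of $t$ modulo $3d+1$. This leaves at least $cn$ rows. Their time windows $[t-2d,t+d]$, truncated at time $1-d$, are disjoint within each group. Call such a row hidden if:

- all coins in its window are heads;
- $X_t\in A$, and its $j$th feature lies in a member of $\mathcal J$;
- no value in its window other than $Z_{t-i}$ lies in $A_i$.

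These conditions depend on $Z_{t-j}$ only through the member of $\mathcal J$ containing it. Let $\mathcal G$ reveal all the underlying randomness, except that for hidden rows it reveals only this member. The hidden values are then independent and uniform.

A hidden value is followed by $d$ heads, so no other residual depends on it. Any other row containing it has its $i$th feature in the same window, at a time different from $t-i$. That row lies outside $A$. This proves (i).

The retained rows are independently hidden, in $B$, and have $Y\le1/3$, each with probability at least $c|B|$. The same holds with $Y\ge2/3$. Chernoff's bound gives at least $cn|B|$ rows of each kind. One kind is at distance at least $1/6$ from $\theta$, which proves (ii). ∎

We combine this lemma with a consequence of the Berry–Esseen theorem. If the $\epsilon_m$ are independent fair signs, $|b_m|\le1$ and $\sum b_m^2\ge cv$, then for all real $b$ and all $z\ge1$,
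$$\Pr\Big\{\Big|b+\sum_m\epsilon_mb_m\Big|>z\sqrt v\Big\}\ge e^{-Cz^2}-Cv^{-1/2}. \tag{5}$$

**Sweeps.** Starting at a node $A$, follow the child of larger volume until reaching a leaf or a node of volume at most $|A|/2$. Call this sequence the *sweep* of $A$. Its last node is the *core*, which has volume at least $|A|/4$. The discarded children are its *slabs*. The *thickness* of a slab is its side length in the split direction. The sides of the slabs removed at one face are consecutive intervals, whose union is the *swept interval*.

The slabs and the core partition $A$. Repeating the construction within them gives each $x$ a chain $A^0\supset A^1\supset\cdots$ from the root to its leaf. On $\mathcal E$ this chain has at most $CL$ steps. Put
$$r_i(A)=\min\big\{|A_i|,\ (n|A_{-i}|)^{-1/(1+2\beta)}\big\}.$$
A slab in direction $i$ is a *sliver* if its thickness is at most $2^{-4\ell}r_i(A)$. A point is *generic* if its coordinates differ pairwise by at least $2^{-\ell}$. The other points have volume at most $d^22^{-\ell}$.

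**Lemma A.4 (Slivers are rare).** With probability $1-O(1/n)$, the following holds for all choices of offered coordinates and all nodes $A$. The generic points in the slivers of the sweep of $A$ have volume at most $e^{-\sqrt\ell}|A|$.

*Proof.* Work on $\mathcal E$. By symmetry, consider the lower face in direction $i$, and put $r=r_i(A)$. We may assume that it has a sliver, so $nr|A_{-i}|\ge c2^{4\ell}k$. Let $U$ be the set of $i$th coordinates of generic points in its slivers.

Let $W$ be the power of two in $[L^2,2L^2)$. Let $\Gamma\ge16$ be a constant power of two, chosen below. Take a power of two $\rho_0\in(2^{-2\ell-1}r,2^{-2\ell}r]$ and put $\rho_e=\rho_0(\Gamma W)^{-e}$. A *window* of generation $e$ is a dyadic interval of length $\rho_e$. We use the generations with $\rho_e\ge2^{-3\ell}r$. There are at least $c\ell/\log L$ of them.

Call a window *regular* if it lies in the swept interval, and the nodes of the sweep whose lower face lies in it differ in volume by at most $L^{-2}|A|$. At most $L^2+2$ windows of generation zero meet the swept interval without being regular. Subwindows of regular windows are regular.

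We claim that in each regular window, a fixed fraction of the next-generation subwindows miss $U$. Iterating the claim gives
$$|U|\le\big(CL^22^{-2\ell}+e^{-c\ell/\log L}\big)|A_i|,$$
which proves the lemma after summing over the faces.

Fix a regular window $I$ of generation $e$ that meets $U$, and put $\rho=\rho_{e+1}$. Note that
$$n|I|^{1+2\beta}|A_{-i}|\le1. \tag{6}$$

*Step 1: a thin slab of bounded level has bounded gain.* Let $Q$ be a slab at this face, of thickness at most $2\rho$, cut from $A'$ with gain $\Delta$. Let $B$ be the slice of $A'$ at the same face with thickness $|I|$. Cutting off $B$ is admissible and uses the same coordinate. By (2) and optimality,
$$\sqrt\Delta\le C\sqrt{N(Q)}\,|\bar Y_Q-\bar Y_{A'}|,\qquad \sqrt{N(B)}\,|\bar Y_B-\bar Y_{A'}|\le\sqrt\Delta .$$
Since $N(Q)/N(B)\le CL^{-2}$, it follows that $\sqrt\Delta\le C\sqrt{N(Q)}|\bar Y_Q-\bar Y_B|$. Now (1), (4) and (6) give
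$$\sqrt\Delta\le C(1+\lambda(Q)). \tag{7}$$

*Step 2: many positions force a larger gain.* Let $A^*$ be the first node of the sweep whose lower face lies in $I$. It exists because $I$ meets $U$. Put $R=A^*_{-i}$, and round $\bar Y_{A^*}$ down to $\theta\in L^{-1}\mathbb Z$. Divide $I$ into $W$ equal intervals $D$, with halves $D^-$ and $D^+$. Put $v=n|D||R|$ and
$$V_D(R,\theta)=\sum_{D^-\times R}(Y-\theta)-\sum_{D^+\times R}(Y-\theta).$$
For a constant $z_1$, call $D$ a *trap* if $|V_D(R,\theta)|>z_1\sqrt v$.

Since $I$ meets $U$, each side $A_l$ with $l\ne i$ either misses $I$ or has length at least $2^{-\ell-1}$. Hence Lemma A.3 applies to $I\times R$, with $j=i$ and the intervals $D$, and part (ii) applies to each $D\times R$. Given $\mathcal G$, the variables $V_D(R,\theta)$ are independent sums of the form (5). Hoeffding's inequality gives at least $pW$ traps, except with probability $e^{-cL^2}$. Here $p>0$ depends on $z_1$ but not on $\Gamma$. A union bound covers all $n^C$ possible choices of $(i,I,R,\theta)$.

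For each trap $D$ other than the first three intervals, let $D^*$ be the interval two places below it. Consider a node $A'$ of the sweep whose lower face lies in $D^*$, and which is split in direction $i$ with gain $\Delta$. Regularity and (3) give
$$|R\setminus A'_{-i}|\le CL^{-2}|R|,\qquad |\bar Y_{A'}-\theta|\le C/L .$$
By (3), the centred parts of $V_D(R,\theta)$ and $V_D(A'_{-i},\bar Y_{A'})$ differ by at most $C\sqrt v$. Their centring terms are at most $Cv|D|^\beta\le C\sqrt v$, by Hölder continuity and (6). Thus $|V_D(A'_{-i},\bar Y_{A'})|\ge(z_1-C)\sqrt v$.

The cuts at the two ends and the midpoint of $D$ are admissible. By (2), the sum of $Y-\bar Y_{A'}$ below each cut has absolute value at most $C\sqrt{\Delta v}$. The statistic $V_D$ is a second difference of these three sums. Therefore
$$\sqrt\Delta\ge c(z_1-C). \tag{8}$$

*Step 3: traps create thick slabs.* Call $D^*$ *fine* if all slabs at this face that meet it have thickness at most $2\rho$. Suppose at least $pW/2$ are fine. Divide the middle half of each into intervals of length $2\rho$, and keep every second one. If $\Gamma\ge16/p$, this gives $M\ge W$ stretches with cross-section $A_{-i}$. The slabs cover them, and no slab meets two of them.

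There are at most $n^C2^W$ possible lists of these stretches. Apply Lemma A.2(ii) to all of them with $u=2W$. One covering slab has level at most a constant $z_0$, which does not depend on $z_1$ or $\Gamma$. This slab starts in some $D^*$, so it satisfies both (7) and (8). Choose $z_1$ large enough to make this impossible, and then choose $\Gamma$.

At least $pW/2-3$ intervals $D^*$ therefore meet a slab thicker than $2\rho$. Such a slab is not a sliver. Its side contains a whole next-generation window within $2\rho$ of $D^*$, and this window lies in $I$. Each window is counted at most twice. At least a fraction $p/(8\Gamma)$ of the subwindows thus miss $U$, as claimed. ∎

A *ladder* is a sequence of nodes on one path, each with at most half the volume of its predecessor, such that every node $A$ in it has $n|A|\ge2^\ell k$ and is split with gain at most $\Delta^*=C_1\log\ell$. The constant $C_1$ is chosen in the next lemma. Put $\epsilon=(\gamma^{d-1}-\kappa)/3$.

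**Lemma A.5 (Long leaves have long ladders).** Assume (T). Outside a set of points of expected volume at most $CLe^{-\sqrt\ell}$, either all sides of $A_n(x)$ are shorter than $n^{-\epsilon}$, or the path of $x$ contains a ladder of length at least $cL/\ell$.

*Proof.* By Lemma A.4, we may suppose that $x$ is generic and that its chain never enters a sliver. Then
$$|A_i^{m+1}|\ge2^{-4\ell}r_i(A^m)\quad\text{for all }i,m. \tag{9}$$
In each step, at most one side shrinks by a factor exceeding four. Suppose the leaf has a side of length at least $n^{-\epsilon}$.

*Step 1: much of the shrinkage occurs at noise scales.* Call $i$ *quiet* at $A$ if $n|A||A_i|^{2\beta}\le1$, or equivalently if $r_i(A)=|A_i|$. This property passes to descendants. Let $m_i$ be the first index at which $i$ is quiet, or the index of the leaf if there is none. Put $h_i=|A_i^{m_i}|$.

Relabel the coordinates in increasing order of $m_i$. Among ties, put last the side that shrinks most in that step. With $P_i=n\prod_{l\le i}h_l$, we have $n|A_{-i}^{m_i-1}|\le4^dP_{i-1}$. Since $i$ is not quiet at $A^{m_i-1}$, (9) gives
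$$P_i\ge c2^{-4\ell}P_{i-1}^{\gamma}.$$
For the long coordinate, use $P_i\ge n^{-\epsilon}P_{i-1}$ instead. It follows that $P_d\ge n^{\gamma^{d-1}-\epsilon-o(1)}$. Since $n|A_n(x)|\le Cn^\kappa$,
$$\sum_m\zeta_m\ge\epsilon L,\qquad\text{where }\ \zeta_m=\sum_{i\text{ quiet at }A^m}\log\frac{|A_i^m|}{|A_i^{m+1}|}. \tag{10}$$

*Step 2: many sweeps move a quiet face.* By (9), $\zeta_m\le C\ell$ for our points. Truncate $\zeta_m$ at this value for all points. Fix the tree and regard $x$ as uniform, so that the chain generates a filtration.

Let $\pi_m$ be the fraction of $A^m$ occupied by slabs in quiet directions. If $\pi_m<\ell^{-2}$, then $\zeta_m\le C\pi_m$ outside those slabs, and hence $\mathbb E[\zeta_m\mid A^m]\le C/\ell$. By Azuma's inequality, these steps contribute at most $\epsilon L/2$ to (10), outside volume $e^{-cL/\ell^2}$. At least $cL/\ell$ steps therefore have $\pi_m\ge\ell^{-2}$.

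Each step enters the core with conditional probability at least $1/4$. A second application of Azuma's inequality, with the same exceptional volume, gives $3M$ *useful* sweeps, where $M=\lfloor cL/\ell\rfloor$. In a useful sweep, $x$ lies in the core, and some quiet face has a swept interval of length at least $|A_i^m|/(2d\ell^2)$.

*Step 3: many useful sweeps contain a small gain.* Now fix $x$. Give each useful sweep the frame
$$H=\prod_l[x_l-2^{-\sigma_l},x_l+2^{-\sigma_l}],\qquad 2^{-\sigma_l-1}<|A_l^m|\le2^{-\sigma_l}.$$
Choose a dyadic interval inside its swept interval with at least a quarter of its length. Together with $H_{-i}$ this is a stretch, covered by slabs of the sweep. Slabs from different useful sweeps are disjoint, because $x$ enters the cores.

Along any $M$ of these sweeps, each sequence $\sigma_l$ is nondecreasing and at most $CL$. It has at most $\binom{M+CL}{M}\le(C\ell)^M$ possible values. Given a frame, its stretch has at most $C\ell^2$ possible values. There are thus at most $\ell^{CM}$ lists of frames and stretches.

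Apply both parts of Lemma A.2 to all these lists with $u=CM\log\ell$. For part (i), the frames have geometrically decreasing volumes. Put $z=C\sqrt{\log\ell}$. Outside probability $2e^{-M}$:

- fewer than $M$ useful sweeps contain a node of level above $z$;
- fewer than $M$ have all their covering slabs of level above $z$.

Each of the remaining useful sweeps, of which there are at least $M$, has a slab $Q$ in a quiet direction, with parent $A'$, both of level at most $z$. By (1), (2) and (4), its gain satisfies
$$\sqrt\Delta\le C(\lambda(Q)+\lambda(A')+1)\le\sqrt{C_1\log\ell}.$$
Keep every second such parent, and discard the last $2\ell$. The result is a ladder. Integrating the exceptional probability over $x$ completes the proof. ∎

**Lemma A.6 (Ladders shrink every side).** Let $q=d$ and $K=\lceil\sqrt L\rceil$. If $a$ is small enough, the following holds with probability $1-O(1/n)$. Let $A$ be any node with $|A_i|\le2^{-3\ell}$ and $|A_j|\ge2^{-\ell}$. Consider the generic points whose path contains, inside $A$, a ladder of length $K$ ending at a node with $j$th side longer than $\frac78|A_j|$. These points have volume at most $2^{-\ell}|A|$.

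*Proof.* Fix a grid box $A$ with these side lengths, and grow CART from $A$ using the rows it contains. If $A$ is a node of the full tree, this is its subtree. Choose an interval $J$ of length $|A_j|/8$ in the middle half of $A_j$, disjoint from $A_i$. Apply Lemma A.3 with $\mathcal J=\{J\}$. By a union bound, we may assume its part (ii) for all grid boxes intersected with $\{x_j\in J\}$.

*Step 1: a tree that ignores the hidden values.* Call a split *permitted* if it is not on coordinate $j$, or if its two adjacent feature values both lie below $J$ or both lie above $J$. Grow a *shadow tree* from $A$ using only permitted splits. Each node whose $j$th side contains $J$ has $\mathcal G$-measurable rows, permitted splits and gains. We use only these nodes and their children.

Call such a shadow node $B$, with $J\subset B_j$, *eligible* if it is split with gain at most $\Delta^*$ and
$$2^\ell k\le n|B|\le2^{-4\ell}n|A|,\qquad N(B)\le Cn|B|,\qquad \sum_{\text{hidden rows in }B}(Y-\bar Y_B)^2\ge cn|B|.$$
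Along the shadow path of $x$, select eligible nodes $B_1,B_2,\dots$ as early as possible, subject to $|B_{m+1}|\le c_0|B_m|$. These selections are $\mathcal G$-measurable. Take the constant $c_0$ small enough that the hidden rows in $B_m\setminus B_{m+1}$ retain at least half of the last lower bound.

Let $V_m$ be the sum of $Y-\bar Y_{B_m}$ over the rows of $B_m$ below the midpoint of $J$. Put $K'=\lfloor c'K\rfloor$, for a small constant $c'$. Say that $x$ *survives* if $B_1,\dots,B_{K'}$ exist and
$$V_m^2\le\Delta^*N(B_m)\quad\text{for all }m\le K' .$$

*Step 2: few points survive.* Given $\mathcal G$, reveal the hidden values from the smallest selected node outwards. At each step, (5) shows that the inequality for $V_m$ fails with conditional probability at least $\ell^{-C_2}$. Fix $a<1/4$ with $a(C_2+1)<1/2$. Then
$$\Pr(x\text{ survives}\mid\mathcal G)\le\exp(-K'\ell^{-C_2})\le2^{-2\ell}.$$

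The maximal shadow nodes of volume at most $2^{-4\ell}|A|$ are disjoint. Survival inside one of them depends only on its own hidden rows. Given $\mathcal G$, the surviving volume is therefore a sum of independent variables. Their squared ranges sum to at most $2^{-4\ell}|A|^2$. By Hoeffding's inequality, the surviving volume exceeds $2^{-\ell}|A|$ with probability at most $\exp(-2^{2\ell-1})$. This permits a union bound over all $A,i,j$.

*Step 3: the points in the statement survive.* Work on $\mathcal E$. Suppose a true split above the last ladder node is not permitted. The gap between its adjacent feature values then meets $J$. The gap is shorter than $|A_j|/8$, since otherwise it would define an empty large box. Both children therefore have $j$th side at most $\frac78|A_j|$, a contradiction.

The true and shadow paths thus agree down to the last ladder node, and all their $j$th sides contain $J$. Because $x$ is generic, Lemma A.3(ii) applies to the parts of these nodes above $J$ in coordinate $j$, that is, to $B\cap\{x_j\in J\}$. All but $4\ell+1$ of the ladder nodes are consequently eligible. For small $c'$, the first $K'$ selected nodes exist and precede the last ladder node.

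At each selected node, the true gain equals the shadow gain and is at most $\Delta^*$. The cut at the midpoint of $J$ is admissible, and it is offered because $q=d$. By (2), $V_m^2/N(B_m)\le\Delta^*$. Hence $x$ survives. ∎

**Proof of Theorem 2.3.** On each path, let $A^{[0]}$ be the first node of volume at most $2^{-3d\ell}$. It has a side of length at most $2^{-3\ell}$, as do its descendants. Let $A^{[e+1]}$ be the first node that ends a ladder of length $K$ inside $A^{[e]}$. For fixed $e$, the distinct nodes $A^{[e]}$ are disjoint.

A path with a ladder of length $cL/\ell$ reaches $A^{[6\ell]}$, because $\ell K=o(L/\ell)$. Apply Lemma A.6 to each of the first $6\ell$ generations. Apart from generic points of total volume $6d\ell2^{-\ell}$, every side of length at least $2^{-\ell}$ shrinks by a factor $7/8$ in each generation. Since $(7/8)^6<1/2$, all sides end with length at most $2^{-\ell}$.

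By Lemma A.5, the points whose leaf has diameter above $\sqrt d\,2^{-\ell}$ therefore have expected volume at most $CLe^{-\sqrt\ell}$. This proves the theorem with $c=a/3$. ∎

**Proof of Proposition 2.4.** On $\mathcal E$, the empirical distribution function of a leaf $A$ is within $C\sqrt{L/k}$ of $P(Y\le\cdot\mid X\in A)$, by (3). The latter is an average of the functions $F(\cdot\mid x')$ over $x'\in A$. It is within $C(\operatorname{diam}A)^\beta$ of $F(\cdot\mid x)$ for each $x\in A$. Apply Theorem 2.3 and average over the trees. ∎

**Proof of Theorem 2.5.** We have $\widehat F(\widehat Q_p-)\le p\le\widehat F(\widehat Q_p)$. Since $F$ is continuous, $|F(\widehat Q_p)-p|\le\|\widehat F-F\|_\infty$ for all $p$. The Markov property gives
$$\operatorname{err}_t^{(g)}\le2\sup_y|\widehat F(y\mid X_t^{(g)})-F(y\mid X_t^{(g)})|.$$
Given the forest, $X_t^{(g)}$ has density at most $\Lambda^d$, because its entries come after all the training data. Proposition 2.4 proves the first claim.

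Under the growth condition, $\delta_{n_t}=O((\log t)^{-3/2})$. Thus $\sum_t\operatorname{err}_t^{(g)}/t$ has finite expectation, and Kronecker's lemma gives the first limit. The second follows from the strong law for bounded martingale differences. ∎

**Proof of Theorem 2.6.** Taking expectations in Theorem 2.5 gives the marginal bound. Given $\mathcal F_{t-1}$, the coverage indicators of different groups are independent. Their average has conditional variance at most $1/G$. Its conditional mean differs from $1-\alpha$ by at most the average of the errors $\operatorname{err}_t^{(g)}$. ∎

### A.2 Proof of the results on tuning

**The model.** Let the two initial residuals be independent and uniform. For a small constant $\eta>0$, put
$$p(y\mid x)=1+\eta\big[(x_1+\Phi'(x_2))\psi_1(y)+x_2\psi_2(y)\big],$$
where $\psi_1(y)=y-\frac12$ and $\psi_2(y)=(y-\frac12)^2-\frac1{12}$. The conditional mean is $\frac12+\frac\eta{12}(x_1+\Phi'(x_2))$.

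For (b), take $\Phi=0$. For (a), divide $[0,1/2)$ into consecutive *stripes* $[u_r,u_r+\theta_r)$, $r\ge r_0$, with $\theta_r$ proportional to $1/(r\log^2r)$. Here $r_0$ is a large constant. On stripe $r$, put
$$\Phi(u)=\theta_r^2\sin^2\big(\pi(u-u_r)/\theta_r\big),$$
and put $\Phi=0$ on $[1/2,1]$. Then $\Phi'$ is Lipschitz, so Assumption 2.1 holds. We may also assume $\Phi\le0.001$.

Call a node *tall* if its second side is $(b,1]$ with $b<1/2$. We show that, for uniform $x_1$, the leaf of $(x_1,1)$ is tall with probability tending to one. The design is uniform, so on $\mathcal E$ an admissible split of $A$ into $B,B'$ satisfies
$$\sqrt\Delta=(1+o(1))\sqrt{n|B||B'|/|A|}\;|\mu(B)-\mu(B')|+O(\sqrt L). \tag{11}$$
For a split on the first coordinate, $|\mu(B)-\mu(B')|=\eta|A_1|/24$.

**Case (b).** Splits on the second coordinate have gain $O(L)$. Every node has $|A_1|\ge ck/n$. Admissible splits on the first coordinate therefore have gain at least $ck^3/n^2$, which is much larger than $L$. The second coordinate is never split.

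**Case (a).** Condition on data for which $\mathcal E$ and Lemma A.4 hold.

*Step 1: the stripes attract every split on the second coordinate.* Consider a tall node with $N\ge s$ rows and with $b$ in stripe $r\le n^{0.13}$. Put $h=\theta_r+k/N$. The stripes $r+1,\dots,2r$ have total length at least $r\theta_r/4\ge c/L^2$. Thus, for any prescribed constant $C$, taking $r_0$ and $n$ large ensures that $b+Ch$ lies in a stripe of index at most $2r$.

For the cut at $b+z$, the main term of (11) is
$$\frac\eta{12}\,\frac{\sqrt{n|A|}\;|\Psi(z)|}{\sqrt{z(1-b-z)}},\qquad \Psi(z)=\Phi(b+z)-\frac{1-b-z}{1-b}\,\Phi(b).$$
This is always at most $C\eta\theta_r^2\sqrt{N/z}$, since $\Phi$ vanishes beyond $1/2$.

The cuts with $2h\le z\le5h$ are admissible, and this range contains a whole stripe. Across it, $\Phi(b+z)$ oscillates by at least $\theta_r^2/16$, while the linear term changes by at most $6h\theta_r^2$. One of these cuts therefore has main term at least $c\eta\theta_r^2\sqrt{N/h}$. This dominates $\sqrt L$, because $\theta_r\ge n^{-0.14}$ and $N\ge s$.

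The chosen cut consequently has $z\le Ch$, with $C$ independent of $r_0$. Its upper child is tall, and its stripe index is at most $2r$.

*Step 2: passing the stripes takes many splits.* The stripes with $2n^{0.12}<r\le n^{0.13}$ have total length at least $c/L$. Give each tall node $A$ the weight
$$w(A)=n^{-0.12}+k/N(A).$$
Let $\Sigma_j$ be the total weight of the tall nodes on the path that are split on coordinate $j$. By Step 1, the leaf can fail to be tall only if $\Sigma_2\ge c/L$. Each split coordinate is chosen by an independent fair coin, so $\mathbb E\Sigma_2=\mathbb E\Sigma_1$. It suffices to prove that $\mathbb E\Sigma_1=o(1/L)$.

*Step 3: the path has too few splits.* While $n|A||A_1|^2\ge L^2$, equation (11) places every split on the first coordinate in the middle third. After $CL$ such splits, a tall node has at most $CLn^{2/3}$ rows. Each later split removes at least $k$ rows. The path thus has at most $n^{0.118}$ tall nodes split on the first coordinate. The first term of $w$ contributes at most $n^{-0.002}$ to $\Sigma_1$.

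For the second term, fix the tree. The path visits a tall node $A$ with probability $|A_1|\le2|A|$. The expected contribution is therefore at most $Ck/n$ times the number of tall nodes split on the first coordinate. Each such split produces a slab $Q$ in exactly one sweep of the chain decomposition. There are at most $CL$ generations of sweeps.

- The slabs with $n|Q|>n^{0.58}$ number at most $CLn^{0.42}$.
- If $n|Q|\le n^{0.58}$, then $Q$ is a sliver. Indeed, its sweep starts at a tall node $A$ with $n\,r_1(A)|A_2|\ge cn^{0.6}$. By Lemma A.4 and the bound on non-generic points, all slivers together have volume at most $CLe^{-\sqrt\ell}$, counted with multiplicity. They number at most $(n/k)CLe^{-\sqrt\ell}$.

Hence
$$\mathbb E\Sigma_1\le n^{-0.002}+CLn^{-0.03}+CLe^{-\sqrt\ell}=o(1/L).$$

**Undercoverage in both cases.** Let $x$ be uniform on $[0,1]\times[0.9,1]$. By Markov's inequality, the fraction of trees for which $\mathcal E$ fails or the leaf of $x$ is not tall tends to zero in probability.

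A tall leaf has first side $O(s/n)=o(1)$. The centre of its second side is at most $3/4$, and the average of $\Phi'$ on that side has absolute value at most $0.002$. By (3), $\widehat F(\cdot\mid x)$ is within $o_p(1)$ of a distribution with density
$$1+\eta(u\psi_1+v\psi_2),\qquad |u-x_1|\le0.002,\quad v\le3/4 .$$

Let $E$ be the complement of the returned interval in $[0,1]$. It has mass $0.1+o_p(1)$ under this density. For small $\eta$, we therefore have $0.05\le|E|\le0.15$ with probability tending to one. Then $E$ lies within $0.15$ of the endpoints, where $\psi_2>0.03$.

Since $|\psi_1|\le1/2$ and $x_2-v\ge0.15$, the true probability of $E$ is at least
$$0.1+\eta|E|\,(0.15\cdot0.03-0.001)-o_p(1).$$
This exceeds $0.1$ by a fixed positive amount, which proves Theorem 3.1. ∎
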